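\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem,hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Centrality, Influence and the Wisdom of Crowds under Heterogeneous and Time-Varying Aggregation Rules}}
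\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people pool their opinions by DeGroot averaging, network centrality measures the influence of every group, and a large crowd is wise exactly when no member remains central. We ask whether this survives when beliefs are aggregated by nonlinear rules that differ across agents and over time. We consider rules of bounded logarithmic curvature, and agents who deliberate after forming initial beliefs with bounded log-odds. With two states, the answer depends on the sign of the curvature. If it is nonnegative, the influence of every group lies between two powers of its centrality, with constants independent of the number of agents, the sequence of networks and the horizon. With independent, informative signals, the Golub--Jackson condition then remains necessary and sufficient for wisdom. Both conclusions fail for every Constant Elasticity of Substitution (CES) rule of negative curvature, including the harmonic rule: on a fixed network with vanishing centralities and suitably polarized priors, five agents decide the consensus. With three states, the same failure can be produced by three DeGroot agents in an otherwise log-linear society. For any number of states, centrality bounds influence when the initial disagreement is small.
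\end{abstract}

\noindent\textbf{Keywords:} Non-Bayesian social learning, wisdom of crowds, centrality, aggregation function, time-varying networks.

\section{Introduction}

Juries, expert panels and online communities often have to reach a view from a limited amount of evidence. Each member knows a little, the group as a whole knows a great deal, and discussion is expected to turn the former into the latter. Two questions arise in such settings. The first is who determines the outcome. The second is whether individual errors cancel when the group is large, or whether the errors of a few become the opinion of all.

For the linear rule of DeGroot \cite{degroot}, both questions have complete answers. The weight of an agent in the consensus is her eigenvector centrality \cite{dvz}, and Golub and Jackson \cite{gj} showed that a growing society is wise if and only if the largest centrality tends to zero. These results are the reason why influence is commonly read off the network of trust.

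People do not all average linearly, however. Building on \cite{jmst}, Molavi, Tahbaz-Salehi and Jadbabaie \cite{mtj} studied a broad class of nonlinear rules and classified them by their logarithmic curvature. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{orc} allowed each agent to use her own rule and to change it over time. They proved that, with curvature in $[-1,1]$ and suitable connectivity, an unending stream of independent signals still leads everyone to the truth. They also represented every such rule as a log-linear one with belief-dependent weights, which they interpreted as the effective influence structure of the society.

This representation does not tell us whether influence has anything to do with centrality. The belief-dependent weights can differ from the trust weights by a constant factor in every period, so a direct comparison loses a factor that is exponential in the length of the discussion. Moreover, an agent who changes her belief also changes the weights given to everybody else. In this work we obtain a comparison that is uniform in the size of the society and in the horizon, and we identify rules for which no such comparison exists.

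Our results concern rules of bounded curvature and initial beliefs with bounded log-odds. They are as follows.
\begin{itemize}
\item With two states and nonnegative curvature, the influence of a group lies between two powers of its centrality (Theorem~\ref{thm:main}). Rules and neighborhoods may vary arbitrarily across agents and dates, and no connectivity or mixing condition is needed.
\item In the same class, with independent and uniformly informative signals, a growing society is wise if and only if its largest centrality vanishes (Theorem~\ref{thm:wise}). Wisdom means here that the outcome is asymptotically nonrandom given the state and separates the states.
\item The sign condition is sharp. For every CES rule of negative curvature there are fixed networks and polarized priors for which five agents of vanishing centrality decide the consensus. With three states, eight agents can do so in a society that uses only the DeGroot and log-linear rules, although neither rule alone allows it (Theorem~\ref{thm:fail}). This settles every curvature interval for two states, and every interval not contained in $(0,\infty)$ for more states (Corollary~\ref{cor:class}).
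\item Disagreement is necessary for these failures. If initial beliefs are close enough, centrality bounds influence for any number of states and either sign of the curvature (Theorem~\ref{thm:small}).
\end{itemize}

The closest earlier work on nonlinear wisdom is that of Cerreia-Vioglio, Corrao and Lanzani \cite{ccl}, who study monotone, translation-invariant aggregators of real-valued opinions. Their rules need not be smooth. Their conditions involve the long-run nonlinear map and lead to a trade-off between the connectivity of the society and the nonlinearity of the rules. For smooth rules of bounded curvature we obtain an exact criterion in terms of the trust weights alone, with no such trade-off (Proposition~\ref{prop:real}). Belief dynamics raise a further difficulty, since normalizing probabilities destroys translation invariance. Other extensions of \cite{gj} treat finite horizons for linear rules \cite{bff} and a modified DeGroot rule that resists stubborn agents \cite{amir}.

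A second literature compares pooling rules. Geometric pooling is at least as fast as arithmetic pooling in rejecting false states \cite{kayaalp}, and the harmonic rule has the best rate guarantee among the CES rules studied in \cite{orc}. For a single round of pooling, CES exponents in $[0,1]$ are the ones that guarantee at least the average log-likelihood \cite{raz}. Our results add a different criterion: the negative curvature that speeds up learning can also hand the outcome to a negligible group.

The main tool comes from harmonic analysis. Lemma~\ref{lem:rh} is a supermartingale form of the reverse H\"older inequality of Gehring \cite{gehring} and Coifman and Fefferman \cite{cf}; see \cite{kazamaki} for martingale versions. Combining such an inequality with an exponential energy estimate is a known method for quadratic backward stochastic differential equations \cite{kobylanski,air}. The weighted norm in the proof of Theorem~\ref{thm:small} follows an idea of J\"ager and Kaul for harmonic maps \cite{jk}.

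Section~\ref{sec:model} presents the model. Section~\ref{sec:positive} contains the comparison between influence and centrality and the criterion for wisdom. Section~\ref{sec:negative} describes when they fail. Section~\ref{sec:examples} treats real-valued opinions and constructs the decisive committees. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss open questions and conclude. The proofs are in Appendices~\ref{app:one} and~\ref{app:two}.

\section{Model}\label{sec:model}

We use the aggregation step of \cite{orc} with the timing of \cite{gj}: agents first collect their evidence and then deliberate.

\subsection{Mathematical Setup}

There are $n$ agents, $\cN=\{1,\dots,n\}$, and a set $\Theta$ of $m\ge2$ states. At date $t$, agent $i$ holds a belief $\mu_{it}\in\Delta\Theta$ with full support. She has a nonempty neighborhood $\cN_{i,t}\subseteq\cN$ and an aggregation function $\psi_{i,t}:(0,\infty)^n\to(0,\infty)$, both fixed in advance, and she updates by
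\begin{equation}\label{eq:update}
\mu_{i,t+1}(\theta)=\frac{\psi_{i,t}(\mu_t(\theta))}{\sum_{\theta'}\psi_{i,t}(\mu_t(\theta'))},
\qquad \mu_t(\theta):=(\mu_{1t}(\theta),\dots,\mu_{nt}(\theta)).
\end{equation}
We call the collection of these functions a \emph{society}. The log-odds are $x^{\theta\theta'}_{it}:=\log(\mu_{it}(\theta)/\mu_{it}(\theta'))$. With two states we write $x_{it}:=x_{it}^{\theta_1\theta_2}$.

\subsection{Definitions and Assumptions}

\subsubsection{Aggregation Functions and Network Weights}

Put $F_{i,t}(u):=\log\psi_{i,t}(e^{u_1},\dots,e^{u_n})$. The following objects are those of \cite{mtj,orc}, written in logarithmic coordinates.

\begin{definition}[Weights and curvature]
The elasticities, the trust weights and, for distinct $j,k\in\cN_{i,t}$, the logarithmic curvature are
\[
e_{ij,t}(u):=\partial_jF_{i,t}(u),\qquad a_{ij,t}:=e_{ij,t}(0),\qquad
\kappa_{ijk,t}(u):=-\frac{\partial_j\partial_kF_{i,t}(u)}{e_{ij,t}(u)\,e_{ik,t}(u)} .
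\]
A society has \emph{curvature in} a set $I$ if all the values $\kappa_{ijk,t}(u)$ belong to $I$.
\end{definition}

\begin{hypothesis}\label{hyp:rules}
Each $\psi_{i,t}$ is $C^2$ and homogeneous of degree one, with $\psi_{i,t}(\bone)=1$. It has positive partial derivatives in the arguments $j\in\cN_{i,t}$ and does not depend on the others. The society has curvature in $[-K,K]$ for some $K>0$.
\end{hypothesis}

The bound $K$ is arbitrary, whereas \cite{orc} takes $K=1$. The CES rule $\psi(z)=(\sum_ja_jz_j^\rho)^{1/\rho}$ has weights $a_j$ and curvature $\rho$. It includes the DeGroot rule ($\rho=1$), the harmonic rule ($\rho=-1$) and, as a limit, the log-linear rule ($\rho=0$).

By homogeneity the elasticities sum to one, so $A_t:=[a_{ij,t}]$ is row-stochastic. Integrating the gradient of $F_{i,t}$ gives the representation of \cite[Theorem 2]{orc}:
\begin{equation}\label{eq:rep}
x^{\theta\theta'}_{t+1}=\tilde E_t\,x^{\theta\theta'}_t,\qquad
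\tilde e_{ij,t}:=\int_0^1e_{ij,t}\bigl((1-s)\log\mu_t(\theta')+s\log\mu_t(\theta)\bigr)\,ds,
\end{equation}
where the matrix $\tilde E_t=[\tilde e_{ij,t}]$ of \emph{logarithmic weights} is row-stochastic.

\subsubsection{Initial Beliefs}

\begin{hypothesis}\label{hyp:bounded}
All initial log-odds lie in $[-R,R]$, for some $R>0$.
\end{hypothesis}

By \eqref{eq:rep}, the same bound then holds at every date. To discuss wisdom we also specify where the initial beliefs come from.

\begin{hypothesis}\label{hyp:signals}
There are two states. The belief $\mu_{j0}$ is the Bayesian posterior of a deterministic prior, which may depend on $j$, after a finite-valued signal with full-support likelihoods $\ell_j^{\theta_1},\ell_j^{\theta_2}$. Signals are independent across agents given the state. For some $h>0$, the relative entropy of $\ell_j^{\theta_1}$ with respect to $\ell_j^{\theta_2}$ is at least $h$ for all $j$.
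\end{hypothesis}

\subsubsection{Centrality and Influence}

Fix an agent $i$ and a date $t$, and regard $\mu_{it}$ as the outcome of the deliberation.

\begin{definition}[Centrality and influence]
The \emph{centrality vector} $v$ is row $i$ of $A_{t-1}\cdots A_0$. We write $v(S):=\sum_{j\in S}v_j$ and $v_{\max}:=\max_jv_j$. The \emph{influence} of a group $S\subseteq\cN$ is
\[
\cI_R(S):=\sup\ \max_{\theta,\theta'}\bigl|x^{\theta\theta'}_{it}-\hat x^{\theta\theta'}_{it}\bigr|,
\]
where the supremum is over pairs of trajectories whose initial profiles satisfy Hypothesis~\ref{hyp:bounded} and coincide outside $S$.
\end{definition}

Centrality depends only on who trusts whom. Influence measures how far a group can actually move the outcome. If $A_t=A$ is constant and primitive, then $v$ converges to the eigenvector centrality as $t\to\infty$. Beliefs then converge to a consensus, because $\tilde E_t\ge e^{-2KR}A$ by Lemma~\ref{lem:basic} below, so the range of each log-odds contracts geometrically. In that case we also allow $t=\infty$, and all our bounds pass to the limit.

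\begin{definition}[Wisdom]
Consider a sequence of two-state societies with $n\to\infty$, each with a chosen agent and date, and let $X_n$ be the log-odds of the outcome. The sequence is \emph{wise} if there are numbers $c_n(\theta)$ such that $X_n-c_n(\theta)\to0$ in probability under each state $\theta$, and $\liminf_n\,(c_n(\theta_1)-c_n(\theta_2))>0$.
\end{definition}

Averaging bounded log-odds cannot produce certainty. Wisdom asks instead that individual errors cancel and that the state can be read from the outcome.

\section{Influence, Centrality and the Wisdom of Crowds}\label{sec:positive}

Our main result compares two trajectories of the same society.

\begin{theorem}\label{thm:main}
For all $K,R>0$ there is $p=p(K,R)\ge2$ with the following property. Consider any two-state society satisfying Hypothesis~\ref{hyp:rules}, any agent $i$ and date $t$, and two initial profiles $x_0,\hat x_0\in[-R,R]^n$.
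\begin{enumerate}[label=(\roman*)]
\item If $x_0\ge\hat x_0$ coordinatewise, then
\[
x_{it}-\hat x_{it}\ \ge\ \Bigl(\frac16\sum_jv_j\,(x_{j0}-\hat x_{j0})^{1/p}\Bigr)^{p}.
\]
\item If the curvature is in $[0,K]$, then, without any ordering of the profiles,
\[
|x_{it}-\hat x_{it}|\ \le\ 2\Bigl(\sum_jv_j\,|x_{j0}-\hat x_{j0}|^{p}\Bigr)^{1/p}.
\]
\end{enumerate}
In particular, with curvature in $[0,K]$, every group $S$ satisfies
\[
2R\,\bigl(v(S)/6\bigr)^{p}\ \le\ \cI_R(S)\ \le\ 4R\,v(S)^{1/p}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The exponent does not depend on $n$, on $t$, on the networks or on the smallest trust weight. A group is therefore negligible if and only if it would be negligible under DeGroot averaging, however the agents differ in their rules. The reason is that a rule departs from its trust weights only when the neighbors disagree, and averaging uses up disagreement. Along a typical chain of listeners, only a bounded amount of distortion is available.

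\begin{remark}
The upper bound cannot be made linear in $v(S)$. Let two agents listen only to themselves and assign probabilities $3/4$ and $3/8$ to $\theta_1$. A third agent alternates between an arithmetic average with the first and a geometric average with the second, both with equal weights. Her two-period map fixes log-odds $0$ and has derivative $4/15$ there. After $k$ cycles her centrality in her own belief is $4^{-k}$, while her influence on it is at least a constant times $\gamma^k$ for any $\gamma\in(1/4,4/15)$.
\end{remark}

Theorem~\ref{thm:main} yields the nonlinear version of the theorem of Golub and Jackson.

\begin{theorem}\label{thm:wise}
Suppose that there are two states, that Hypotheses~\ref{hyp:rules} and~\ref{hyp:bounded} hold, and that the curvature is in $[0,K]$. If the initial beliefs are independent, the standard deviation of the outcome satisfies
\begin{equation}\label{eq:sd}
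\max_j\ (v_j/6)^p\,\sd(x_{j0})\ \le\ \sd(x_{it})\ \le\ 4R\,v_{\max}^{1/(2p)} .
\end{equation}
A sequence of such societies satisfying Hypothesis~\ref{hyp:signals}, with common constants $K,R,h$, is wise if and only if $v_{\max}\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:wise}.
\end{proof}

Within this class, an observer who wants to know whether a crowd is wise needs only the trust weights. She does not need to know how anyone combines opinions.

\begin{remark}\label{rem:dates}
Evidence may also arrive during the deliberation. Suppose that vectors $y_s$ of log-likelihood ratios are added to the log-odds at $T$ dates $s\le t$, and that all log-odds remain in $[-R,R]$. Applying Theorem~\ref{thm:main}(ii) between consecutive dates, together with Minkowski's inequality, shows that two signal histories give outcomes within $2^T\sum_s\|y_s-\hat y_s\|_{p}$ of each other. Here the norm at date $s$ is weighted by row $i$ of $A_{t-1}\cdots A_s$.
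\end{remark}

\section{Influence without Centrality}\label{sec:negative}

The upper bound in Theorem~\ref{thm:main} assumes nonnegative curvature and two states. Neither assumption can be dropped, even when the network and the rules never change.

\begin{theorem}\label{thm:fail}
Consider one of the following two cases.
\begin{enumerate}[label=(\alph*)]
\item $\Theta=\{\theta_1,\theta_2\}$, and all agents use CES rules with the same exponent $\rho<0$.
\item $\Theta=\{\theta_0,\theta_1,\theta_2\}$, three agents use CES rules with exponent $\rho\in(0,1]$, and all others use log-linear rules.
\end{enumerate}
For every such $\rho$ and every $\varepsilon\in(0,1/2)$ there is $R<\infty$ such that, for all large $N$, there is a time-invariant society of this kind with more than $N$ agents and the following properties.
\begin{enumerate}[label=(\roman*)]
\item The network is strongly connected, each agent listens to herself and to at most two others, and every eigenvector centrality is at most $8/N$.
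\item There are a committee $\cC$, of five agents in case (a) and eight in case (b), two belief profiles $\gamma^1,\gamma^2$ for $\cC$ that do not depend on $N$, and reference beliefs $\pi_j$ for $j\notin\cC$. If $\cC$ starts from $\gamma^s$ and every $j\notin\cC$ starts with all log-odds within $1$ of those of $\pi_j$, then the consensus assigns probability at least $1-\varepsilon$ to $\theta_s$.
\end{enumerate}
All the initial profiles in (ii) satisfy Hypothesis~\ref{hyp:bounded} with this $R$.
\end{theorem}

\begin{proof}
The societies are described in Section~\ref{subsec:committee} and verified in Appendix~\ref{app:fail}.
\end{proof}

In these societies errors do not cancel. Give each $j\notin\cC$ the prior $\pi_j$ and a fixed informative signal with log-likelihood ratios in $[-1,1]$. Give each $j\in\cC$ a uniform prior and three signals, of which the first two have likelihoods $\gamma^1_j(\theta)/3$ and $\gamma^2_j(\theta)/3$. With independent signals, the committee starts from each $\gamma^s$ with a positive probability that does not depend on $N$. Whatever the true state, the consensus is then confidently wrong with probability bounded away from zero. In particular, Theorem~\ref{thm:wise} fails for every negative CES exponent.

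Case (b) with $\rho=1$ is an effect of heterogeneity alone. If everyone on the same network used the DeGroot rule, or everyone used the log-linear rule, the influence of $\cC$ would be $O(1/N)$.

To summarize these results, say that \emph{centrality controls influence} for an interval $I$ and $m$ states if the following holds. For all $R,\varepsilon>0$ there is $\delta>0$ such that $v(S)\le\delta$ implies $\cI_R(S)\le\varepsilon$, for every society satisfying Hypothesis~\ref{hyp:rules} with curvature in $I$ and every agent, date and group.

\begin{corollary}\label{cor:class}
Let $I=[\underline\kappa,\overline\kappa]$ be a compact interval, possibly a single point.
\begin{enumerate}[label=(\roman*)]
\item For $m=2$, centrality controls influence if and only if $\underline\kappa\ge0$.
\item For $m\ge3$ and $\underline\kappa\le0$, centrality controls influence if and only if $I=\{0\}$.
\end{enumerate}
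\end{corollary}

The proof is in Appendix~\ref{app:class}. The committees of Theorem~\ref{thm:fail} exploit strong disagreement among the other agents, and some disagreement is indispensable. Write $\bx_{it}\in\R^{m-1}$ for the log-odds against a fixed reference state, and $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{thm:small}
For all $K$ and $m$ there is $r>0$ with the following property. Suppose that Hypothesis~\ref{hyp:rules} holds, let $\pi$ be any belief with full support, and consider two initial profiles in which all log-odds of all agents are within $r$ of those of $\pi$. Then, for every agent and date,
\[
|\bx_{it}-\hat\bx_{it}|^2\ \le\ 2\sum_jv_j\,|\bx_{j0}-\hat\bx_{j0}|^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

Finally, we return to the logarithmic weights. One might expect a decisive committee to carry a large weight in the representation \eqref{eq:rep}. It does not.

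\begin{proposition}[Logarithmic weights]\label{prop:weights}
Let $m$ be arbitrary. Suppose that Hypotheses~\ref{hyp:rules} and~\ref{hyp:bounded} hold and that the curvature is at most $1$. For any pair of states, let $\tilde v$ be row $i$ of $\tilde E_{t-1}\cdots\tilde E_0$. There is $p=p(K,R)$ such that every group satisfies
\[
(v(S)/6)^p\le\tilde v(S)\le2\,v(S)^{1/p}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:props}. The proposition covers all the rules of \cite{orc} and both cases of Theorem~\ref{thm:fail}. The committee thus has vanishing logarithmic weight and still determines the outcome, because its beliefs decide which of the other agents are listened to.

\section{Applications and Examples}\label{sec:examples}

\subsection{Real-valued opinions}

In \cite{gj,ccl} an opinion is a real number, and there is no normalization. The corresponding dynamics are $u_{i,t+1}=F_{i,t}(u_t)$. Here the sign of the curvature plays no role.

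\begin{proposition}\label{prop:real}
Under Hypothesis~\ref{hyp:rules}, both parts of Theorem~\ref{thm:main} and the bounds \eqref{eq:sd} hold for these dynamics, for curvature of either sign and initial opinions in an interval of length $2R$.

Suppose also that all $F_{i,t}$ are odd and that $u_{j0}=\theta+\xi_j$, where $\theta\in\R$ and the errors $\xi_j\in[-R,R]$ are independent and symmetric, with variance at least $\sigma^2>0$. Along any sequence of such societies with common $K,R,\sigma$, the outcome converges in probability to $\theta$ if and only if $v_{\max}\to0$.
\end{proposition}

The proof is in Appendix~\ref{app:props}. The geometric mean of two CES rules with the same weights and exponents $\rho$ and $-\rho$ gives an odd $F$ with curvature bounded by $2|\rho|$. The proposition also shows that the failures of Section~\ref{sec:negative} depend on the normalization in \eqref{eq:update}.

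\subsection{An illustrative example: a committee that decides for the crowd}\label{subsec:committee}

Both societies of Theorem~\ref{thm:fail} consist of a committee and several \emph{lines} of $N$ agents each. One member of the committee is its spokesperson. The first agent of each line copies the spokesperson, every later agent copies her predecessor, and one committee member listens to the last agent. All agents in a line have the same reference belief. Small self-weights are added at the end of the proof.

During the first $N$ periods, the lines deliver their initial beliefs to the committee. The committee uses these conflicting beliefs to sustain either of two verdicts, while the lines fill up with the opinion of the spokesperson. Below, $M$ is a large constant independent of $N$.

\subsubsection{Two states and negative curvature}

There are two lines, with reference log-odds $M$ and $-M$. Each member applies the CES rule with equal weights to the two inputs in Table~\ref{tab:two}. When these inputs are strong and of opposite signs, the rule approximately adds their log-odds. An opinion that reaches a member along two routes can therefore be doubled, which offsets its dilution. The profiles $\gamma^1$ and $\gamma^2$ give every member log-odds $M$ and $-M$, respectively.

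\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Member & Inputs & Preserved bound\\
\midrule
1 & member 4, line $-M$ & $x_1\ge-3c$\\
2 & members 4 and 1 & $x_2\ge0$\\
3 & member 2, line $M$ & $x_3\ge M-c$\\
4 & members 2 and 3 & $x_4\ge M-2c$\\
5 (spokesperson) & members 2 and 4 & $x_5\ge M-3c$\\
\bottomrule
\end{tabular}
\caption{The committee in case (a), with $c=1+(1+1/|\rho|)\log2$. The last column describes the verdict $\theta_1$.}
\label{tab:two}
\end{table}

\subsubsection{Three states and nonnegative curvature}

For $w\in\R^3$ with largest coordinate $0$, let $[w]$ be the belief on $(\theta_0,\theta_1,\theta_2)$ proportional to $e^{Mw}$. In Table~\ref{tab:three}, each line is denoted by its reference belief. Log-linear members put weight $3/4$ on their first input and $1/4$ on the second, and CES members use equal weights. The profile $\gamma^1$ gives each member the belief $[w]$, where $w$ is her listed type. The construction is symmetric under exchanging $\theta_1$ with $\theta_2$ and the subscripts $1$ with $2$, and $\gamma^2$ is the image of $\gamma^1$ under this exchange.

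\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Member & Rule & Inputs & Type & Error\\
\midrule
$P_1$ & log-linear & $O$, $[-36,-32,0]$ & $(-1,0,-1)$ & $90c$\\
$P_2$ & log-linear & $O$, $[-36,0,-32]$ & $(-9,0,-17)$ & $90c$\\
$Q_1$ & CES & $P_1$, $[0,-16,0]$ & $(0,0,0)$ & $3c$\\
$Q_2$ & CES & $P_2$, $[0,0,-16]$ & $(0,0,-16)$ & $3c$\\
$U_1$ & log-linear & $Q_1$, $[0,0,-48]$ & $(0,0,-12)$ & $9c$\\
$U_2$ & log-linear & $Q_2$, $[0,-48,0]$ & $(0,-12,-12)$ & $9c$\\
$O$ & CES & $U_1$, $U_2$ & $(0,0,-12)$ & $30c$\\
Spokesperson & log-linear & $O$, $[-36,0,0]$ & $(-9,0,-9)$ & $90c$\\
\bottomrule
\end{tabular}
\caption{The committee in case (b), with $c=3+(\log2)/\rho$. A belief $\mu$ has type $w$ with error $k$ if $\|\log\mu-Mw\|_\infty\le k$. The last two columns describe the verdict $\theta_1$.}
\label{tab:three}
\end{table}

\section{Discussion and Future Work}\label{sec:discussion}

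\paragraph{Strictly positive curvature with more states.} Corollary~\ref{cor:class} does not classify the intervals $I\subset(0,\infty)$ when $m\ge3$. Centrality controls influence for the DeGroot rule, $I=\{1\}$. We do not know the full list of such intervals.

\paragraph{The constants.} Our proof gives a very large exponent $p(K,R)$, and we have not optimized the radius in Theorem~\ref{thm:small}. It would be useful to know the best exponent and the exact level of disagreement at which decisive committees appear.

\paragraph{Priors and networks.} The counterexamples use polarized priors and specially designed networks with small self-weights. Whether they have analogues with a common uniform prior and curvature in $[-1,1]$, or on typical random networks, is open.

\paragraph{Unending evidence.} Remark~\ref{rem:dates} covers a bounded number of signal dates. If signals arrive forever, disagreement is replenished and our estimates are not uniform in time. Theorem~\ref{thm:fail} is consistent with the learning theorem of \cite{orc}, in which the amount of evidence grows and the society stays fixed.

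\section{Conclusion}\label{sec:conclusion}

We have asked whether the network of trust still determines who matters when people combine beliefs in different and changing ways. For two states, bounded log-odds and bounded nonnegative curvature, it does: influence is comparable to centrality up to powers (Theorem~\ref{thm:main}), and the Golub--Jackson criterion is exact (Theorem~\ref{thm:wise}). With negative curvature, or with three states and a mixture of the two classical rules, a handful of agents can use the disagreement of a polarized crowd to decide its consensus (Theorem~\ref{thm:fail}). Rules that are equally able to reach the truth from unlimited evidence may therefore differ sharply in their ability to pool limited evidence from many people.

\appendix

\section{Appendix}\label{app:one}

This appendix proves Theorems~\ref{thm:main} and~\ref{thm:wise} and the two propositions. When a single rule is considered we omit $i$ and $t$, and sums run over its neighbors. We write
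\[
\Var_a(u):=\sum_{j<k}a_ja_k(u_j-u_k)^2,\qquad \chi(b):=\sum_ja_j(b_j/a_j-1)^2,\qquad L:=e^{2KR}.
\]

\subsection{Three lemmas}

\begin{lemma}\label{lem:basic}
Let $\psi$ satisfy Hypothesis~\ref{hyp:rules}, and let $H$ be the Hessian of $F$.
\begin{enumerate}[label=(\alph*)]
\item For all vectors $\xi,\zeta$, $\ \zeta^\top H\xi=\sum_{j<k}\kappa_{jk}e_je_k(\zeta_j-\zeta_k)(\xi_j-\xi_k)$.
\item If $\max_ju_j-\min_ju_j\le2R$, then $a_j/L\le e_j(u)\le La_j$ and $\chi(e(u))\le2K^2L^4\Var_a(u)$.
\item If $\beta\ne0$ and $\kappa_{jk}/\beta\le1$ everywhere, then $\psi(z)^\beta\le\sum_ja_jz_j^\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $H$ is symmetric, with off-diagonal entries $-\kappa_{jk}e_je_k$. Its rows sum to zero because $\sum_je_j=1$.

(b) By (a), $\frac{d}{ds}e_j(su)=e_j\sum_{k\ne j}\kappa_{jk}e_k(u_j-u_k)$. Hence $|\frac d{ds}\log e_j(su)|\le2KR$, which gives $a_j/L\le e_j(su)\le La_j$ for $s\in[0,1]$. Substituting this in the derivative gives
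\[
|e_j(u)-a_j|\le KL^2a_j\sum_ka_k|u_j-u_k|.
\]
Divide by $a_j$, square, and apply Jensen's inequality.

(c) This is the concavity argument used in \cite{mtj,orc} for $\beta=\pm1$. Let $G(w):=\psi(w^{1/\beta})^\beta$. Then $\partial_jG=Ge_j/w_j$, and by (a)
\[
\sum_{j,k}\xi_j\xi_kw_jw_k\,\partial_j\partial_kG=G\sum_{j<k}\Bigl(\frac{\kappa_{jk}}\beta-1\Bigr)e_je_k(\xi_j-\xi_k)^2\le0 .
\]
So $G$ is concave and lies below its tangent plane at $\bone$, which is $\sum_ja_jw_j$.
\end{proof}

Since $-\log y\le1/y-1=(1-y)+(1-y)^2/y$, every vector $b\ge a/L$ satisfies
\begin{equation}\label{eq:entropy}
\sum_ja_j\log\frac{a_j}{b_j}\le1-\sum_jb_j+L\,\chi(b).
\end{equation}

\begin{lemma}[Reverse H\"older inequality]\label{lem:rh}
Let $(Z_k,\cG_k)_{0\le k\le t}$ be a positive supermartingale on a finite probability space, with $Z_0=1$. Suppose that, for constants $\Lambda\ge1$ and $D\ge0$ and all $k$,
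\[
\Lambda^{-1}\le Z_{k+1}/Z_k\le\Lambda,\qquad \E[\log(Z_k/Z_t)\mid\cG_k]\le D .
\]
There is $\epsilon\in(0,1]$, depending only on $\Lambda$ and $D$, such that $\E Z_t^{1+\epsilon}\le2$ and $\E Z_t^{-\epsilon}\le6$.
\end{lemma}

\begin{proof}
The positive part of $\log(Z_t/Z_k)$ is at most $Z_t/Z_k$, so its conditional mean is at most $1$. The conditional mean of the negative part is therefore at most $D+1$. With $\eta:=e^{-4(D+1)}$, Markov's inequality gives
\begin{equation}\label{eq:drop}
\PP(Z_t<\eta Z_k\mid\cG_k)\le1/4 .
\end{equation}
The same holds at stopping times.

For $\lambda\ge1$, let $\tau$ be the first $k$ with $Z_k>\lambda$. On $\{\tau\le t\}$ we have $Z_\tau\le\Lambda\lambda$. Optional stopping and \eqref{eq:drop} give
\[
\E[Z_t;Z_t>\lambda]\le\E[Z_\tau;\tau\le t]\le\Lambda\lambda\,\PP(\tau\le t)\le2\Lambda\lambda\,\PP(Z_t>\eta\lambda).
\]
Multiply by $\epsilon\lambda^{\epsilon-1}$ and integrate over $\lambda\ge1$. For $\epsilon\le1$ this yields
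\[
\E Z_t^{1+\epsilon}-1\le2\Lambda\epsilon\,\eta^{-2}\,\E Z_t^{1+\epsilon}.
\]
The first bound follows when $\epsilon\le\eta^2/(4\Lambda)$.

For the second bound, let $\sigma_0=0$, and let $\sigma_{l+1}$ be the first $k>\sigma_l$ with $Z_k<\eta Z_{\sigma_l}/2$. Given $\cG_{\sigma_{l+1}}$, on $\{\sigma_{l+1}\le t\}$, Markov's inequality shows that $Z_t\le2Z_{\sigma_{l+1}}<\eta Z_{\sigma_l}$ with probability at least $1/2$. By \eqref{eq:drop}, it follows that $\PP(\sigma_{l+1}\le t\mid\cG_{\sigma_l})\le1/2$. The largest $l$ with $\sigma_l\le t$, denoted by $\nu$, thus satisfies $\PP(\nu\ge l)\le2^{-l}$. The bound on one-step ratios gives $Z_t\ge(\eta/(2\Lambda))^{\nu+1}$. If $(2\Lambda/\eta)^\epsilon\le3/2$, then
\[
\E Z_t^{-\epsilon}\le\sum_{l\ge0}(3/2)^{l+1}2^{-l}=6.\qedhere
\]
\end{proof}

Call an array $(y_{js})$, indexed by agents and dates, a \emph{subsolution} if its values lie in an interval of length $2R$ and
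\begin{equation}\label{eq:sub}
e^{Ky_{l,s+1}}\le\sum_ja_{lj,s}\,e^{Ky_{js}}\qquad\text{for all }l,s.
\end{equation}

\begin{lemma}[Comparison of weights]\label{lem:compare}
Let $y,y'$ be subsolutions and $\Lambda\ge1$. Let $B_s$ be matrices such that every row $b$ of $B_s$, and the corresponding row $a$ of $A_s$, satisfy
\[
\sum_jb_j\le1,\qquad \Lambda^{-1}a\le b\le\Lambda a,\qquad
\sum_ja_j\log\frac{a_j}{b_j}\le\Lambda\bigl(\Var_a(y_s)+\Var_a(y'_s)\bigr).
\]
There is $p\ge2$, depending only on $K,R,\Lambda$, such that for all $i$, $t$ and all vectors $\delta\ge0$,
\[
\Bigl(\frac16\sum_jv_j\delta_j^{1/p}\Bigr)^p\le(B_{t-1}\cdots B_0\,\delta)_i\le2\Bigl(\sum_jv_j\delta_j^p\Bigr)^{1/p}.
\]
\end{lemma}

\begin{proof}
We follow the trust weights backward in time. Let $J_0=i$, and let $J_{k+1}$ be drawn from row $J_k$ of $A_{t-k-1}$. Write $\cG_k$ for the natural filtration. Then $J_t$ has law $v$. Define
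\[
Z_k:=\prod_{l<k}\frac{(B_{t-l-1})_{J_lJ_{l+1}}}{(A_{t-l-1})_{J_lJ_{l+1}}}.
\]
This is a positive supermartingale with one-step ratios in $[\Lambda^{-1},\Lambda]$, and $(B_{t-1}\cdots B_0\delta)_i=\E[Z_t\delta_{J_t}]$.

Adding a constant, assume that $y$ takes values in $[0,2R]$, and put $Y_k:=y_{J_k,t-k}$. By \eqref{eq:sub},
\[
\E[e^{2KY_{k+1}}\mid\cG_k]-e^{2KY_k}\ge\Var(e^{KY_{k+1}}\mid\cG_k)\ge K^2\Var(Y_{k+1}\mid\cG_k).
\]
Taking conditional expectations and summing, the left-hand side telescopes, so
\[
\E\Bigl[\sum_{l=k}^{t-1}\Var(Y_{l+1}\mid\cG_l)\Bigm|\cG_k\Bigr]\le K^{-2}e^{4KR}.
\]
The same holds for $y'$. The third assumption on the rows now gives $\E[\log(Z_k/Z_t)\mid\cG_k]\le2\Lambda K^{-2}e^{4KR}$. Take $\epsilon$ from Lemma~\ref{lem:rh} and $p:=1+1/\epsilon$. H\"older's inequality gives
\[
\E[Z_t\delta_{J_t}]\le(\E Z_t^{1+\epsilon})^{1/(1+\epsilon)}(\E\delta_{J_t}^p)^{1/p},
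\qquad
(\E\delta_{J_t}^{1/p})^p\le\E[Z_t\delta_{J_t}]\,(\E Z_t^{-\epsilon})^{p-1}.
\]
These imply the two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Consider one rule and a profile $x\in[-R,R]^n$. Put $\mu_j:=e^{x_j}/(1+e^{x_j})$, $u^+:=\log\mu$ and $u^-:=\log(\bone-\mu)$, so that $u^+-u^-=x$. The updated log-odds are $f(x)=F(u^+)-F(u^-)$. With $e^\pm:=e(u^\pm)$,
\[
b_j:=\partial_jf(x)=(1-\mu_j)\,e_j^++\mu_j\,e_j^- .
\]
Both $u_j^+$ and $u_j^-$ are $1$-Lipschitz functions of $x_j$, and $b_j$ lies between $e_j^+$ and $e_j^-$. Lemma~\ref{lem:basic}(b) therefore gives
\begin{equation}\label{eq:b}
a/L\le b\le La,\qquad \chi(b)\le4K^2L^4\Var_a(x).
\end{equation}

Let $\Sigma:=\sum_jb_j$. Then $1-\Sigma=\mu\cdot(e^+-e^-)$ and $e^+-e^-=\int_0^1H(u^-+sx)\,x\,ds$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:sign}
1-\Sigma=\int_0^1\sum_{j<k}(\kappa_{jk}e_je_k)(u^-+sx)\,(\mu_j-\mu_k)(x_j-x_k)\,ds .
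\end{equation}
Now $0\le(\mu_j-\mu_k)(x_j-x_k)\le(x_j-x_k)^2$, and Lemma~\ref{lem:basic}(b) applies along the segment. Hence $|1-\Sigma|\le KL^2\Var_a(x)$. Moreover, \eqref{eq:sign} shows that \emph{$\Sigma\le1$ when the curvature is nonnegative}. This is the only use of the sign condition.

Put $b^*:=b/\max\{1,\Sigma\}$. Then $\sum_jb_j^*\le1$ and $a/L^2\le b^*\le La$. By \eqref{eq:entropy} and \eqref{eq:b},
\[
\sum_ja_j\log\frac{a_j}{b^*_j}\le|1-\Sigma|+L\chi(b)\le(KL^2+4K^2L^5)\Var_a(x).
\]

Next, Lemma~\ref{lem:basic}(c) with $\beta=\pm K$ gives
\[
e^{Kf(x)}=\psi(\mu)^K\psi(\bone-\mu)^{-K}\le\Bigl(\sum_ja_j\mu_j^K\Bigr)\Bigl(\sum_ja_j(1-\mu_j)^{-K}\Bigr)\le\sum_ja_je^{Kx_j}.
\]
The last step is Chebyshev's sum inequality, since $\mu^K$ and $(1-\mu)^{-K}$ are both increasing in $\mu$. Every trajectory $(x_{js})$ is thus a subsolution.

Along any trajectory, let $B_s$ and $B_s^*$ be the matrices with rows $b$ and $b^*$. We have shown that Lemma~\ref{lem:compare} applies to $B_s^*$, with $y=y'=x$ and a constant $\Lambda$ that depends only on $K$ and $R$. The Jacobian of $x_t$ with respect to $x_0$ is $B_{t-1}\cdots B_0$. We always have $B_s\ge B_s^*\ge0$, and $B_s=B_s^*$ when the curvature is nonnegative.

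Integrate the Jacobian along the segment from $\hat x_0$ to $x_0$. The lower bound of Lemma~\ref{lem:compare} with $\delta=x_0-\hat x_0$ gives (i), and the upper bound with $\delta_j=|x_{j0}-\hat x_{j0}|$ gives (ii). The upper bound on $\cI_R(S)$ follows from (ii). The lower bound follows from (i), by moving every member of $S$ from $-R$ to $R$. \qed

\subsection{Proof of Theorem~\ref{thm:wise}}\label{app:wise}

Write $X(x)$ for the outcome as a function of the initial profile $x$. By Theorem~\ref{thm:main}(i), $X$ increases in $x_j$ with slope at least $(v_j/6)^p$. By independence, so does $\E[X\mid x_j]$. Hence
\[
\sd(X)\ge\sd(\E[X\mid x_j])\ge(v_j/6)^p\sd(x_j).
\]

For the upper bound, put $d(x,\hat x):=\sum_jv_j|x_j-\hat x_j|/(2R)$. Theorem~\ref{thm:main}(ii) gives $|X(x)-X(\hat x)|\le4R\,d(x,\hat x)^{1/p}$. Let $s:=(\sum_jv_j^2)^{1/2}\le v_{\max}^{1/2}$ and
\[
X^*(x):=\inf_{\hat x\in[-R,R]^n}\bigl\{X(\hat x)+4R\,s^{1/p-1}d(x,\hat x)\bigr\}.
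\]
Since $d^{1/p}-s^{1/p-1}d\le s^{1/p}$ for all $d\ge0$, we have $0\le X-X^*\le4Rs^{1/p}$. Thus $\sd(X-X^*)\le2Rs^{1/p}$. Changing $x_j$ changes $X^*$ by at most $\Delta_j:=4Rs^{1/p-1}v_j$. By the Efron--Stein inequality, a function of independent variables with these bounded differences has variance at most $\frac14\sum_j\Delta_j^2$ \cite[Corollary 3.2]{blm}. So $\sd(X^*)\le2Rs^{1/p}$, and \eqref{eq:sd} follows.

Now assume Hypothesis~\ref{hyp:signals}, and let $y_j$ be the log-likelihood ratio of the signal of agent $j$. Its law under $\theta_1$ has the increasing density $e^y$ with respect to its law under $\theta_2$. We can therefore couple the two laws, independently across agents, as $y_j\ge\hat y_j$. The mean of $y_j-\hat y_j$ is the sum of the two relative entropies, which is at least $h$. Also $y_j-\hat y_j\le2R$, so $(y_j-\hat y_j)^{1/p}\ge(2R)^{1/p-1}(y_j-\hat y_j)$. Theorem~\ref{thm:main}(i) and Jensen's inequality give
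\[
\E^{\theta_1}X-\E^{\theta_2}X\ge\bigl(\tfrac16(2R)^{1/p-1}h\bigr)^p>0 .
\]
If $v_{\max}\to0$, this bound and \eqref{eq:sd} show that the sequence is wise, with $c_n(\theta)=\E^\theta X_n$.

Conversely, $y_j$ takes both signs, so $|y_j|\le2R$. Under $\theta_1$ we have $\E e^{-y_j}=1$ and $\E y_j\ge h$. Hence
\[
1-e^{-h}\le\E e^{-y_j}-e^{-\E y_j}\le e^{2R}\sd(y_j).
\]
Thus $\sd(x_{j0})$ is bounded below uniformly. Since $X_n$ is bounded, wisdom implies $\sd(X_n)\to0$, and \eqref{eq:sd} then forces $v_{\max}\to0$. \qed

\subsection{Proofs of Propositions~\ref{prop:weights} and~\ref{prop:real}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
By Lemma~\ref{lem:basic}(c) with $\beta=1$, the denominator in \eqref{eq:update} is at most $1$. The same lemma with $\beta=-K$ then gives
\begin{equation}\label{eq:level}
\mu_{l,s+1}(\theta)^{-K}\le\sum_ja_{lj,s}\,\mu_{js}(\theta)^{-K}.
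\end{equation}
All probabilities lie in $[e^{-R}/m,e^R/m]$. Therefore $y:=-\log\mu(\theta)$ and $y':=-\log\mu(\theta')$ are subsolutions. Each row $\tilde e$ of $\tilde E_s$ sums to one. By Lemma~\ref{lem:basic}(b) and the convexity of $\chi$ and $\Var_a$, it satisfies $a/L\le\tilde e\le La$ and $\chi(\tilde e)\le2K^2L^4(\Var_a(y_s)+\Var_a(y_s'))$. By \eqref{eq:entropy}, Lemma~\ref{lem:compare} applies to the matrices $\tilde E_s$. Take $\delta$ to be the indicator of $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Opinions remain in their initial interval, and they form a subsolution by Lemma~\ref{lem:basic}(c) with $\beta=K$. The rows of the one-step Jacobian are the elasticities, which sum to one. By Lemma~\ref{lem:basic}(b) and \eqref{eq:entropy}, Lemma~\ref{lem:compare} applies to them. Integrating along a segment gives both parts of Theorem~\ref{thm:main}, and the proof of \eqref{eq:sd} uses nothing else. For odd rules, the outcome is $\theta$ plus an odd function of the errors, so its mean is $\theta$. The last claim now follows from \eqref{eq:sd} and boundedness.
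\end{proof}

\section{Appendix}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Call an input from a line \emph{regular} if its log-odds are within $1$ of those of the reference belief of that line. We first show that the conditions in Tables~\ref{tab:two} and~\ref{tab:three}, which hold at $\gamma^1$, are preserved as long as all inputs from the lines are regular.

\paragraph{The committee in case (a).} With $q=|\rho|$, the rule maps log-odds $u,w$ to
\[
f(u,w)=\frac1q\log\frac{(1+e^u)^q+(1+e^w)^q}2-\frac1q\log\frac{(1+e^{-u})^q+(1+e^{-w})^q}2 .
\]
The first term is at least $\max\{u,w\}-(\log2)/q$. The subtracted term is at most $\log2-\min\{u,w,0\}$. Hence
\[
f(u,w)\ge\max\{u,w\}+\min\{u,w,0\}-(c-1),
\]
and the right-hand side is nondecreasing in $u$ and $w$. Let $M\ge6c$. If the bounds of Table~\ref{tab:two} hold at one date, the next log-odds satisfy
\begin{align*}
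x_1&\ge(M-2c)-(M+1)-(c-1)=-3c, & x_2&\ge(M-2c)-3c-c\ge0,\\
x_3&\ge(M-1)-(c-1)=M-c, & x_4&\ge(M-c)-c,
\end{align*}
and $x_5\ge(M-2c)-c$. So the bounds are preserved. The construction is invariant under changing all signs and exchanging members $1\leftrightarrow3$ and $2\leftrightarrow4$. Starting from $\gamma^2$, the spokesperson therefore keeps $x_5\le-M+3c$.

\paragraph{The committee in case (b).} Let $M\ge180c$. We use two facts. First, the logarithm of an equally weighted CES mean of two numbers is within $(\log2)/\rho$ of the larger logarithm. Second, suppose that $\max_\theta w_\theta=0$ and that, up to an additive constant, a vector of unnormalized log-beliefs is within $k\ge3$ of $Mw$. Then the normalized belief has type $w$ with error $2k+\log3\le3k$. A regular input from a line $[w]$ has type $w$ with error $1+\log3\le3$.

Suppose that the last two columns of Table~\ref{tab:three} hold at one date. We check them at the next.
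\begin{itemize}
\item Since $90c\le M/2$, the state $\theta_1$ is most likely for $P_1$, so its log-probability lies in $[-\log3,0]$. The line of $Q_1$ supplies log-probabilities in $[-3,0]$ for the other two states. The coordinatewise maximum of the inputs of $Q_1$ is thus within $3$ of $(0,0,0)$.
\item The log-probability of $\theta_2$ for $P_2$ is at most $-17M+90c\le-16M$, and her other log-probabilities are at most $0$. The coordinatewise maximum of the inputs of $Q_2$ is thus within $3$ of $M(0,0,-16)$. Both $Q_1$ and $Q_2$ therefore have error at most $c$ before normalization and $3c$ after it.
\item For $U_1$ and $U_2$, the weighted averages of the input types are $\frac14(0,0,-48)=(0,0,-12)$ and $\frac34(0,0,-16)+\frac14(0,-48,0)=(0,-12,-12)$. The error is at most $3c$ before normalization and $9c$ after it.
\item For $O$, the maximum of the input types is $(0,0,-12)$. The error is at most $10c$ before normalization and $30c$ after it.
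\item For $P_1$, $P_2$ and the spokesperson, the weighted averages of the input types are $(-9,-8,-9)$, $(-9,0,-17)$ and $(-9,0,-9)$. The first equals $(-1,0,-1)$ up to a constant. The error is at most $30c$ before normalization and $90c$ after it.
\end{itemize}
So the conditions are preserved, and the case of $\gamma^2$ follows by symmetry.

In both cases, fix $M$ so large that the conditions associated with $\gamma^s$ force the spokesperson to assign probability at least $1-\varepsilon/3$ to $\theta_s$. Fix $R$ bounding the log-odds of all the initial profiles in part (ii) of the theorem. Neither constant depends on $N$.

\paragraph{Centralities.} The weight matrix $A$ is irreducible, since every agent listens indirectly to the spokesperson and the spokesperson listens indirectly to everyone. Let $v$ be its stationary distribution. Each agent of a line, except the last, is listened to only by her successor, with weight one. So $v$ is constant on each line, and it is at most $1/N$ there. From each committee member there is a path to a line along which the product of the weights is at least $1/8$. Stationarity then gives $v_j\le8/N$ for $j\in\cC$.

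\paragraph{The consensus.} At dates $0,\dots,N-1$, the last agent of each line holds one of the initial beliefs of that line, which is regular. The committee therefore keeps its verdict $\theta_s$ up to date $N$. At date $N$, every agent of a line holds an earlier belief of the spokesperson, and so assigns probability at least $1-\varepsilon/3$ to $\theta_s$.

Now replace $A$ by $(1-\eta)A+\eta\,\mathrm{Id}$, with $\eta\in(0,1)$. Committee members keep their exponents, and the agents of the lines use exponent $\rho$ in case (a) and $0$ in case (b). The new matrix is primitive and has the same stationary distribution, which proves (i). Beliefs at date $N$ are jointly continuous in $\eta\in[0,1)$ and in the initial profile, which ranges over a compact set. For small $\eta$, all agents outside $\cC$ thus still assign probability at least $1-\varepsilon/2$ to $\theta_s$ at date $N$.

The curvature is at most $1$, so \eqref{eq:level} holds with $K=\max\{1,|\rho|\}$. Iterating it from date $N$, the consensus $\mu_\infty$ satisfies
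\[
\mu_\infty(\theta_s)^{-K}\le\sum_jv_j\,\mu_{jN}(\theta_s)^{-K}\le(1-\varepsilon/2)^{-K}+\frac{64}N(3e^R)^K .
\]
For large $N$ this is at most $(1-\varepsilon)^{-K}$, which proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:class}}\label{app:class}

For $m=2$ and $\underline\kappa\ge0$, apply Theorem~\ref{thm:main}. If $I=\{0\}$, every $F_{i,t}$ is linear by Lemma~\ref{lem:basic}(a), so $\cI_R(S)=2R\,v(S)$ for every $m$.

If $\underline\kappa<0$, apply Theorem~\ref{thm:fail}(a) with $\rho=\underline\kappa$. If $m\ge3$ and $\underline\kappa=0<\overline\kappa$, apply Theorem~\ref{thm:fail}(b) with $\rho=\min\{1,\overline\kappa\}$. In both cases $v(\cC)\to0$, while the influence of $\cC$ on the consensus is at least $2\log((1-\varepsilon)/\varepsilon)$. The failure is then also present at large finite dates.

To obtain exactly $m$ states, split one state into copies to which every agent assigns equal probabilities. By homogeneity the copies remain equally likely, and their total probability evolves as that of the original state. This increases $R$ by at most $\log m$. \qed

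\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

Let $\theta_0$ be the reference state and $r\le1$. Let $\mathcal P\subset\R^{m-1}$ be the set of vectors whose log-odds, for all pairs of states, are within $r$ of those of $\pi$. This set is convex, and it is preserved by the dynamics by \eqref{eq:rep}. Write $u^\theta(\bx)$ for the log-probability of $\theta$. Its first and second derivatives are bounded, and $u^\theta-u^{\theta_0}$ is the coordinate $\theta$ of $\bx$.

Consider one rule with inputs $\bx_j\in\mathcal P$ and output $\bx'$. Let $\delta_j$ be infinitesimal changes of the inputs and $\delta'$ the resulting change of the output. Bars denote averages with weights $a_j$. Put
\[
V:=\sum_ja_j|\bx_j-\bar\bx|^2,\qquad W:=\sum_ja_j|\delta_j-\bar\delta|^2 ,
\]
and let $e^\theta$ be the vector of elasticities at $(u^\theta(\bx_j))_j$. Differentiating the update gives
\[
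(\delta')^\theta=\sum_je_j^\theta\,\delta_j^\theta+\sum_j(e_j^\theta-e_j^{\theta_0})\,\nabla u^{\theta_0}(\bx_j)\cdot\delta_j .
\]
By Lemma~\ref{lem:basic}(b) with $R=1$, each $\chi(e^\theta)$ is at most a constant times $V$, and by convexity so is $\chi(\tilde e)$. Since elasticities sum to one, the first sum equals $\bar\delta^\theta+\sum_j(e_j^\theta-a_j)(\delta_j^\theta-\bar\delta^\theta)$. For the same reason, we may subtract $\nabla u^{\theta_0}(\bar\bx)\cdot\bar\delta$ from each scalar product in the second sum. Similarly, by \eqref{eq:rep}, coordinate $\theta$ of $\bx'-\bar\bx$ equals $\sum_j(\tilde e_j-a_j)(\bx_j^\theta-\bar\bx^\theta)$. The Cauchy--Schwarz inequality now gives a constant $C=C(K,m)$ such that
\begin{equation}\label{eq:local}
|\delta'-\bar\delta|\le C\bigl(\sqrt{VW}+V|\bar\delta|\bigr),\qquad |\bx'-\bar\bx|\le CV .
\end{equation}

Let $\lambda:=7C+10C^2$ and $g(\bx):=1-\lambda|\bx-\bx_\pi|^2$, where $\bx_\pi$ represents $\pi$. Choose $r$, depending only on $K$ and $m$, so that $\mathcal P$ has diameter at most $1$ and $g$ is $1$-Lipschitz and at least $1/2$ on $\mathcal P$. Put $g_j:=g(\bx_j)$, so that $\bar g=g(\bar\bx)-\lambda V$, and $W':=\sum_ja_j|\delta_j-g_j\bar\delta/\bar g|^2$. Expanding the square and using $g_j\le1$,
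\begin{equation}\label{eq:square}
\sum_ja_j\frac{|\delta_j|^2}{g_j}=\frac{|\bar\delta|^2}{\bar g}+\sum_ja_j\frac{|\delta_j-g_j\bar\delta/\bar g|^2}{g_j}\ge\frac{|\bar\delta|^2}{\bar g}+W'.
\end{equation}
The triangle inequality gives $\sqrt W\le\sqrt{W'}+2|\bar\delta|\sqrt V$. Hence $|\delta'|\le(1+3CV)|\bar\delta|+C\sqrt{VW'}$ by \eqref{eq:local}, and the Cauchy--Schwarz inequality yields
\[
|\delta'|^2\le\bigl[\bar g\,(1+3CV)^2+C^2V\bigr]\Bigl[\frac{|\bar\delta|^2}{\bar g}+W'\Bigr].
\]
As $V\le1$ and $\bar g\le1$, the first bracket is at most $\bar g+(6C+10C^2)V=g(\bar\bx)-CV\le g(\bx')$. With \eqref{eq:square}, we obtain
\[
\frac{|\delta'|^2}{g(\bx')}\le\sum_ja_j\frac{|\delta_j|^2}{g(\bx_j)} .
\]
Iterating over dates and using $1/2\le g\le1$ gives $|\delta_{it}|^2\le2\sum_jv_j|\delta_{j0}|^2$. Integrating along the segment between the two initial profiles completes the proof. \qed

\end{document}
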